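\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\chr}[1]{`#1'}
\newcommand{\err}{\mathsf{err}}
\newcommand{\wid}{\mathsf{wid}}
\newcommand{\mass}{\mathsf{mass}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\memory}{\mathcal S}
\newcommand{\bound}[1]{\log #1\cdot 2^{O(\sqrt{\log\log #1})}}
\newcommand{\restated}[3]{\medskip\noindent\textbf{#1~\ref{#2}} (restated).
  \textit{#3}\medskip}

\title{String Matching with Wildcards and Edit Distance\\
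in Almost Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel complexity of string matching when the pattern mixes the
wildcards \chr{?}, \chr{+} and \chr{*} and the text may contain errors. Like edit
distance, this is a shortest path problem in a grid. Repeated squaring solves it
with Boolean circuits of depth $O(\log^2 n)$, and the trivial lower bound is
$\Omega(\log n)$. We show that the right exponent is~$1$.

Our main theorem computes the $(\min,+)$ product of $n$ Monge matrices of order
$n$, with polynomially bounded integer entries, by uniform circuits of polynomial
size and depth $\bound{n}$. It gives exact deterministic algorithms for wildcard
matching with errors, edit distance, longest common subsequence, longest
increasing subsequence and layered grid reachability in three models:
\begin{itemize}
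\item \textbf{Circuits}: fan-in two, polynomial size and depth $(\log n)^{1+o(1)}$.
\item \textbf{Space}: $(\log n)^{1+o(1)}$ bits of work space, with no polynomial
bound on the time.
\item \textbf{MPC}: a constant number of rounds with memory $n^{1-x}$ per machine,
for any fixed $0<x<1$, using polynomially many machines.
\end{itemize}
\end{abstract}

\section{Introduction}

A pattern with wildcards describes a set of strings. The wildcard \chr{?} stands
for any one character, \chr{+} repeats the preceding letter, and \chr{*} stands for
any string. In applications such as biological sequence search the text is noisy,
so one also asks how many edits it needs in order to match. For a pattern without
wildcards, this number is the edit distance.

Hajiaghayi, Saleh, Seddighin and Sun~\cite{HSSS} studied exact matching with each
wildcard in the massively parallel computation (MPC) model. They handled \chr{?}
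and \chr{+} in constantly many rounds through convolution. For \chr{*} they solved
two special cases in $O(\log n)$ rounds, one by doubling and the other by graph
connectivity. The difference is that the position at which one part of a \chr{*}
pattern ends determines where the search for the next part begins. We ask whether
such a chain of dependencies really calls for logarithmically many doubling steps.

The question is sharpest for Boolean circuits, where one doubling step costs depth
$\Theta(\log n)$. The classical parallel algorithms for string editing~\cite{AALM}
have logarithmically many such steps. They give depth $O(\log^2 n)$, and Savitch's
theorem~\cite{Savitch} gives the same bound on space. To our knowledge, no
$o(\log^2 n)$ bound on the depth or the space of edit distance has been published.
Work on small space has instead sought polynomial time, through
approximation~\cite{CJLZ}, through space $n^{\varepsilon}$ for layered planar
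reachability~\cite{CT}, or through catalytic memory~\cite{CDKMR}. Allender et
al.~\cite{ABCDR} studied the related grid reachability problems, several of which
are $\NC^1$-hard without being known to be hard for logarithmic space.
Lohrey~\cite{Lohrey} showed that subsequence testing, the case of patterns
$*p_1*p_2*\cdots*p_m*$, is $\NC^1$-hard and in logarithmic space, and left its
exact complexity open. In MPC, Koo~\cite{Koo} computes longest increasing and
common subsequences in $O(\log n)$ rounds, and Chang and Zheng~\cite{CZ}
approximate edit distance within $1+\varepsilon$ in constantly many rounds.

\medskip
\noindent\textbf{The models:} Our circuits have gates of fan-in two and are
logspace-uniform. By Borodin's theorem~\cite{Borodin}, a function with such
circuits of depth $D(n)\ge\log n$ is computable in deterministic space $O(D(n))$.
In MPC~\cite{KSV}, each machine has $\memory=n^{1-x}$ words of memory and sends
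and receives $O(\memory)$ words per round. We allow polynomially many machines.
Thus we do not address the near-linear total memory that \cite{HSSS} aims for.

\subsection{Our Results and Techniques}

All our results come from one theorem about layered graphs in which the weights
between consecutive layers form a Monge matrix. We call these graphs \emph{Monge
networks}. Their distances are the entries of the $(\min,+)$ product of the
matrices.

\restated{Theorem}{thm:main}{A shortest path in a Monge network whose length,
layer sizes and nonnegative integer weights are at most $N$ can be computed by
uniform circuits of size $\poly(N)$ and depth $\bound{N}$.}

\restated{Corollary}{cor:strings}{Wildcard matching with errors, edit distance,
longest common subsequence, longest increasing subsequence, and grid shortest path
with polynomially bounded nonnegative integer weights have uniform circuits of
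polynomial size and depth $\bound{n}$. They are solvable in deterministic space
$\bound{n}$.}

\restated{Corollary}{cor:mpc}{For every fixed $0<x<1$, the same problems have
deterministic $O(1)$-round MPC algorithms with memory $n^{1-x}$ per machine and
polynomially many machines.}

Since the answers depend on $\Omega(n)$ input bits, the depth is optimal up to a
factor $(\log n)^{o(1)}$. Whether the problems lie in $\NC^1$ remains open. Our
polynomials have large exponents, which we have not tried to reduce.

\begin{table}[h]
\centering
\begin{tabular}{|l|c||c|c|}
\hline
Resource & Corollary & Repeated squaring & This paper\\\hline
Depth at polynomial size & \ref{cor:strings} & $O(\log^2 n)$ & $\bound{n}$\\\hline
Deterministic space & \ref{cor:strings} & $O(\log^2 n)$ & $\bound{n}$\\\hline
MPC rounds, $\poly(n)$ machines & \ref{cor:mpc} & $O(\log n)$ & $O(1)$\\\hline
\end{tabular}
\caption{Overview of results}
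\end{table}

The algorithm joins $s$ stretches of the network at a time, where $s$ is large.
For many pairs of vertices it stores a path and a certified additive error. In each
phase, every pair tries to divide its error by $s$. It uses the stored estimates to
find the region that can contain its shortest path, and examines the pairs inside
that region. If few essentially different ones are still inaccurate, it selects
$s^{O(1)}$ vertices that support an almost shortest path. It then solves a Monge
network on these vertices recursively (Section~\ref{sec:step}).

An attempt can fail, and a particular pair may fail many times. The analysis is
therefore global (Section~\ref{sec:phases}). We call two pairs \emph{separated} if
exchanging their destinations is expensive, and we count separated pairs that are
still inaccurate. Every failure is caused by inaccurate pairs in the failing pair's
own region, and separated pairs have separated regions. It follows that a bound on
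the count falls by a factor of $s$ per phase, at all lengths and precisions
simultaneously. Hence $O(\log_s N)$ phases suffice. Each costs depth $O(\log N)$
plus one batch of calls on networks of size $s^{O(1)}$.

Several ingredients are familiar. Refining approximate distances with potentials is
cost scaling~\cite{Gabow}. Routing through a few portals is standard for planar
distances~\cite{Thorup}. Viewing a Monge matrix through its nonnegative mixed
differences is central to~\cite{Russo,Tiskin}. Advancing all levels of a tree at
different precisions resembles Cole's merge sort~\cite{Cole}, and Chang and
Zheng~\cite{CZ} also recurse on small planar instances. What we add is the portal
construction from partly inaccurate data and the count that bounds the number of
phases.

\section{Preliminaries}

Logarithms are binary, $[x,x']$ is an interval of integers, and letters have
$O(\log n)$ bits.

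\begin{problem}\label{prob:wild}
\emph{Wildcard matching with errors:} We are given a text $T$ over $\Sigma$ and a
pattern $P$ over $\Sigma\cup\{?,+,*\}$, both of length at most $n$. Each \chr{+}
follows a letter $c$, and $c+$ matches one or more copies of $c$. Find the least
number of insertions, deletions and substitutions that turn $T$ into a string
matched by $P$.
\end{problem}

The answer is zero exactly when $T$ matches $P$. To find all occurrences, solve the
problem for all substrings of $T$ in parallel.

A matrix $A$ is \emph{Monge} if $A(x,y)+A(x',y')\le A(x,y')+A(x',y)$ whenever
$x\le x'$ and $y\le y'$. A \emph{Monge network} has layers $L_0,\dots,L_k$, each
numbered $1,2,\dots$, and an edge from every vertex of $L_{i-1}$ to every vertex of
$L_i$. The weights of these edges form a Monge matrix. The network has \emph{size
at most $N$} if $k\le N$, every layer has at most $N$ vertices, and all weights are
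integers in $[0,N]$.

\begin{problem}\label{prob:monge}
\emph{Monge shortest path:} Given a Monge network and vertices $a\in L_0$ and
$b\in L_k$, find a path of least weight from $a$ to $b$.
\end{problem}

We write $w$ for weight and $d$ for distance. The \emph{excess} of a path from $x$
to $y$ is its weight minus $d(x,y)$. For paths over the same layers, $Q\wedge Q'$
and $Q\vee Q'$ are their layerwise minimum and maximum.

\begin{observation}\label{obs:uncross}
We have $w(Q\wedge Q')+w(Q\vee Q')\le w(Q)+w(Q')$. Consequently, $(\min,+)$
products of Monge matrices are Monge, and so is $d$ between any two layers. If $Q$
and $Q'$ have the same endpoints, then each of $Q\wedge Q'$ and $Q\vee Q'$ has
excess at most the sum of their excesses.
\end{observation}
\begin{proof}
Apply the Monge inequality at each step where the two edges cross. For the second
claim, take shortest paths for $(x,y')$ and $(x',y)$. For the third, note that both
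new paths have nonnegative excess.
\end{proof}

Let $A$ be Monge, and let $X$ and $Y$ have extreme elements $x_1\le x_2$ and
$y_1\le y_2$. Define
\[
\mass_A(X\times Y)=A(x_1,y_2)+A(x_2,y_1)-A(x_1,y_1)-A(x_2,y_2).
\]
This is the sum of the nonnegative masses of the adjacent $2\times2$ submatrices in
the rectangle. So it is monotone under inclusion, and for all $x,x'\in X$ and
$y,y'\in Y$,
\begin{equation}\label{eq:flat}
|A(x,y')+A(x',y)-A(x,y)-A(x',y')|\le\mass_A(X\times Y).
\end{equation}
Adding a function of the row or of the column to $A$ does not change masses.

\begin{definition}
For pairs $c=(x,y)$ and $c'=(x',y')$ between the same two layers, let
\[
\mu(c,c')=d(x,y')+d(x',y)-d(x,y)-d(x',y').
\]
For $B>0$, the pairs are \emph{$B$-separated} if $\mu(c,c')>B$. The \emph{width}
$\wid_B(U)$ of a set $U$ of pairs is the largest size of a pairwise $B$-separated
subset.
\end{definition}

\begin{observation}\label{obs:width}
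In a network of size at most $N$:
\begin{enumerate}
\item $\wid_B(U)\le N$, the width is zero only for $U=\emptyset$, and it is
subadditive over unions.
\item $\wid_B(U)\le r\cdot\wid_{rB}(U)$ for every integer $r\ge1$.
\item $U$ can be partitioned into $\wid_B(U)$ classes, none of which contains two
$B$-separated pairs.
\end{enumerate}
\end{observation}
\begin{proof}
If $\mu(c,c')>0$, then one pair is smaller than the other in both coordinates, and
$\mu$ is the mass of the rectangle they span. This gives (1). For $c<c'<c''$ we
have $\mu(c,c'')\ge\mu(c,c')+\mu(c',c'')$, so keeping every $r$th member of a
$B$-separated chain gives (2). For (3), group the pairs by the length of the
longest $B$-separated chain in $U$ that ends at them.
\end{proof}

Sums, comparisons, products, sorting, counting, minima and table lookups on
$\poly(N)$ numbers of $O(\log N)$ bits have uniform circuits of size $\poly(N)$ and
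depth $O(\log N)$; see~\cite{Vollmer}. We call a computation \emph{elementary} if
it consists of a constant number of stages, each of which runs $\poly(N)$ such
operations in parallel. Ties are broken by least index.

\section{String Matching with Wildcards and Errors}

In this section we reduce our string problems to Problem~\ref{prob:monge}.

\subsection{Relation to grid shortest path}

\begin{problem}\label{prob:grid}
\emph{Grid shortest path:} The vertices are $[0,n]\times[0,m]$, with $m=O(n)$.
Edges from $(i,j)$ may go to $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$, and have
nonnegative integer weights bounded by $\poly(n)$. Find a shortest path from
$(0,0)$ to $(n,m)$, or report that none exists.
\end{problem}

Layered grid reachability is the case of zero weights and no diagonal edges.

\begin{observation}\label{obs:grid}
Problem~\ref{prob:wild}, edit distance, longest common subsequence and longest
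increasing subsequence have elementary reductions to Problem~\ref{prob:grid}.
\end{observation}
\begin{proof}
We use the usual alignment graph~\cite{MM}. Replace $c+$ by $c$ followed by a token
that accepts any number of copies of $c$. Call these tokens and \chr{*}
\emph{repeating}, and let $p_1,\dots,p_m$ be all the tokens. At $(i,j)$ we have
read $i$ text characters and entered $j$ tokens. The edges into $(i,j)$ are:
\begin{itemize}
\item from $(i-1,j)$, of weight $0$ if $j\ge1$ and $p_j$ is repeating and accepts
$T_i$, and $1$ otherwise;
\item from $(i,j-1)$, of weight $0$ if $p_j$ is repeating, and $1$ otherwise;
\item from $(i-1,j-1)$ if $p_j$ is not repeating, of weight $0$ if $p_j$ accepts
$T_i$, and $1$ otherwise.
\end{itemize}
The edges of weight $1$ are deletions, insertions and substitutions, respectively.
A repeating token never needs an insertion, and a substitution inside it can be
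replaced by a deletion. So the distance is the required number of edits.

Edit distance is the case without wildcards. Removing the substitution edges makes
the distance $n+m$ minus twice the length of a longest common subsequence. An
increasing subsequence is a common subsequence of the input and the sorted list of
its distinct values.
\end{proof}

\subsection{Reduction to Monge shortest path}

\begin{lemma}\label{lem:grid}
Problem~\ref{prob:grid} has an elementary reduction to Problem~\ref{prob:monge}
with $N=\poly(n)$.
\end{lemma}
\begin{proof}
Give each missing edge a weight larger than the total weight of the existing ones.
Let $W$ be the largest weight and $\Lambda=W(n+m+2)$. Let $\pi_i(y)$ be the weight
of the path from $(i,0)$ to $(i,y)$. Let $w_i(x,y)$ be the weight of the edge from
$(i-1,x)$ to $(i,y)$ if $y-x\in\{0,1\}$, and $0$ otherwise. Put
\[
A_i(x,y)=w_i(x,y)+\Lambda(y-x)(y-x-1),\qquad
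A'_i(x,y)=\pi_i(y)-\pi_i(x)+\Lambda\max(0,x-y).
\]
Each adjacent $2\times2$ submatrix of $A_i$ has mass at least $2\Lambda-2W\ge0$,
and $A'_i$ is Monge because $\max(0,\cdot)$ is convex. All entries are nonnegative.
Use the matrices $A'_0,A_1,A'_1,\dots,A_n,A'_n$. An entry that does not represent a
move in the grid is at least $\Lambda-W$, which exceeds the weight of every grid
path. Hence the shortest paths correspond.
\end{proof}

\section{Improving One Estimate}\label{sec:step}

Fix a network of size at most $N$, and assume that $N$ and $s$ are powers of two
with
\begin{equation}\label{eq:s}
\max(256,\ 1+\log N)\le s\le N.
\end{equation}
We keep only the destination in the last layer, duplicate last vertices, and append
zero matrices. This preserves the Monge property. It lets us assume that every
layer has $N$ vertices and that $k$ is a power of $s$ with $s\le k\le N^2$.

A \emph{window of level $0$} is an interval $[i-1,i]$ of layer indices. For
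$\ell\ge1$, split each interval $[js^\ell,(j+1)s^\ell]\subseteq[0,k]$ into $s$
equal \emph{pieces}. A union of at least two consecutive pieces of one such
interval is a \emph{window of level $\ell$}. Its pieces are windows of level
$\ell-1$. Its \emph{subwindows} are the unions of one or more consecutive pieces,
and there are at most $s^2$ of them. A \emph{pair} of a window consists of a vertex
in its first layer and a vertex in its last layer.

For every pair $c$ of every window, we store a path $\Pi(c)$, its weight $D(c)$,
and a number $\err(c)$ such that
\[
d(c)\le D(c)\le d(c)+\err(c).
\]
Pairs of level $0$ have error $0$. All other errors have the form $B_p=N^3s^{-p}$
for an integer $p\ge0$. Initially these pairs have arbitrary paths and error $B_0$.
We set $d(x,x)=D(x,x)=\err(x,x)=0$.

For the rest of this section, fix a pair $q=(a,b)$ of a window of positive level,
and put
\[
\beta=\err(q),\qquad \eta=\beta/s^3,\qquad \rho=s^{350},\qquad
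\eta'=\beta/(s^3\rho^2)=\beta/s^{703}.
\]
We define three elementary tests and prove the following.

\begin{lemma}\label{lem:step}
If $q$ passes the three tests, an elementary computation produces a Monge network
of size at most $s^{1055}$. From any shortest path in that network, an elementary
computation produces an $a$--$b$ path of excess at most $\beta/s$.
\end{lemma}

\subsection{Three tests}

The layers at which the pieces of the window begin or end are its \emph{grid
layers}. Number them $0,\dots,g$, where $g\le s$. In grid layers $0$ and $g$ we
consider only $a$ and $b$. For $x,y$ in grid layers $i<j$, or for $x=y$, define the
\emph{slack}
\[
\sigma(x,y)=d(a,x)+d(x,y)+d(y,b)-d(a,b)\ge0.
\]
Let $\hat\sigma$ be the same expression with $D$ in place of $d$.

Put $E(x)=\max\{\err(a,x),\err(x,b),\beta\}$, and call $x$ a \emph{candidate} if
$\hat\sigma(x,x)\le3E(x)$. Since
$\sigma(x,x)-E(x)\le\hat\sigma(x,x)\le\sigma(x,x)+2E(x)$, we have
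\begin{equation}\label{eq:cand}
\sigma(x,x)\le\beta\ \Longrightarrow\ x\text{ is a candidate}\ \Longrightarrow\
\sigma(x,x)\le4E(x).
\end{equation}
Let $V_i$ be the smallest interval containing the candidates of grid layer $i$. The
pairs in $V_i\times V_j$, for $i<j$, are the \emph{local pairs} of $q$. Let $E(q)$
be the largest error of a local pair. Then $E(q)\ge\beta$, and $E(q)\ge E(x)$ for
every candidate $x$.

\medskip\noindent\textbf{Test 1.} $E(q)=\beta$.

\smallskip\noindent\textbf{Test 2.} Every local pair of a piece has error at most
$\eta'$.

\medskip
When Test 1 passes, all candidates have slack at most $4\beta$, and all local pairs
satisfy
\begin{equation}\label{eq:slack}
\sigma-\beta\le\hat\sigma\le\sigma+3\beta.
\end{equation}
The last test concerns the pairs that may be useful but are still inaccurate. For
the subwindow between grid layers $i<j$, let
\[
U_{ij}=\{c\in V_i\times V_j:\ \hat\sigma(c)\le25\beta\text{ and }\err(c)>\eta\}.
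\]
We color these pairs, so that the number of colors can stand in for the width. For
an interval of positive integers, let $\tp$ be its unique member divisible by the
highest power of two. For $(x,y)\in U_{ij}$ put
\[
x^-=\min\{x'\in V_i:\hat\sigma(x',y)\le56\beta\},\qquad
y^-=\min\{y'\in V_j:\hat\sigma(x,y')\le56\beta\}.
\]
Then $x^-\le x$ and $y^-\le y$. The \emph{color} of $(x,y)$ is
$(\tp[x^-,x],\ \tp[y^-,y])$.

\medskip\noindent\textbf{Test 3.} Every $U_{ij}$ has at most $s^{19}$ colors.

\begin{lemma}\label{lem:color}
Suppose that Test 1 passes. Then $U_{ij}$ has at most
$s^2\cdot\wid_\beta(U_{ij})$ colors. The smallest rectangle containing a color
class has $\mass_d\le114\beta$.
\end{lemma}
\begin{proof}
Partition $U_{ij}$ as in Observation~\ref{obs:width}(3), with $B=\beta$. In one
class, let $c'=(x_0,y')$ have the least first coordinate. Any member $c=(x,y)$
satisfies
\[
\sigma(x_0,y)\le\sigma(x_0,y)+\sigma(x,y')
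=\sigma(c)+\sigma(c')+\mu(c,c')\le53\beta.
\]
So $\hat\sigma(x_0,y)\le56\beta$, and $x_0\in[x^-,x]$.

Among intervals containing $x_0$, the value $\tp$ is determined by the largest
power $2^e$ that divides it. Indeed, the interval lies strictly between two
consecutive multiples of $2^{e+1}$, which $x_0$ determines, and $\tp$ is their
midpoint. Hence the first component of the color takes at most $1+\log N\le s$
values in the class. The same holds for the second component.

Now fix a color. Let $(x_1,y_1)$ be a member with largest first coordinate and
$(x_2,y_2)$ a member with largest second coordinate. Every member $(x,y)$ has
$x\ge\tp[x^-,x]=\tp[x_2^-,x_2]\ge x_2^-$, and likewise $y\ge y_1^-$. So the color
class lies in $[x_2^-,x_1]\times[y_1^-,y_2]$. Since slacks are nonnegative, this
rectangle has mass at most $\sigma(x_2^-,y_2)+\sigma(x_1,y_1^-)\le114\beta$.
\end{proof}

In the rest of the section we assume that all three tests pass.

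\subsection{Cells and segments}

\begin{lemma}\label{lem:cells}
An elementary computation partitions the sets $V_i$ into at most $s^{22}$ intervals
in total, called \emph{cells}, with the following property. If a product of two
cells contains a pair of some $U_{ij}$, then it has $\mass_d\le3\beta$.
\end{lemma}
\begin{proof}
Consider the smallest rectangle $[x_1,x_2]\times[y_1,y_2]$ containing a color class
of $U_{ij}$. Cut $V_i$ and $V_j$ at its four sides. The function
$f(x)=d(x,y_1)-d(x,y_2)$ is nondecreasing, and $f(x')-f(x)$ is the mass of
$[x,x']\times[y_1,y_2]$. Therefore
\[
\hat f(x)=\max_{x_1\le x'\le x}\bigl(D(x',y_1)-D(x',y_2)\bigr)
\]
is nondecreasing and within $\beta$ of $f$ on $[x_1,x_2]$. Cut $[x_1,x_2]$ wherever
$\lfloor\hat f/\beta\rfloor$ changes. By Lemma~\ref{lem:color} this makes at most
$117$ cuts, and each resulting strip of the rectangle has mass at most $3\beta$.

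Do this for all colors and subwindows. There are at most
$s+1+121s^{21}\le s^{22}$ cells. A product of cells that contains a pair of
$U_{ij}$ lies inside a strip of that pair's rectangle.
\end{proof}

We will follow a shortest path for as long as the stored distances are accurate,
and then for one more piece. The resulting stretch is both accurately known and of
small mass.

\begin{definition}
A \emph{segment} is a triple $\kappa=(C,C',C'')$ of cells in grid layers $i$,
$j-1$ and $j$, where $i<j$. If $j>i+1$, we require that $C'$ contain a candidate.
The \emph{gate} $G$ is then the smallest interval containing the candidates of
$C'$, and on $C\times C''$ we define
\[
K(x,y)=\min_{v\in G}\bigl(d(x,v)+d(v,y)\bigr),\qquad
\hat K(x,y)=\min_{v\in G}\bigl(D(x,v)+D(v,y)\bigr).
\]
If $j=i+1$, we require $C'=C$ and put $K=d$ and $\hat K=D$. The segment is
\emph{good} if $\mass_K(C\times C'')\le11\beta$ and, when $j>i+1$, the product
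$C\times C'$ contains no pair of $U_{i,j-1}$.
\end{definition}

The matrix $K$ is Monge by Observation~\ref{obs:uncross}. The value $\hat K(x,y)$
is the weight of a known path, made of at most two stored paths. Put
\[
\lambda(x,y)=d(a,x)+K(x,y)+d(y,b)-d(a,b)\ge0,
\]
and define $\hat\lambda$ in the same way from $D$ and $\hat K$. Then
$\lambda-\beta\le\hat\lambda\le\lambda+4\beta$. Let $X_\kappa\subseteq C$ and
$Y_\kappa\subseteq C''$ consist of the rows and the columns that contain an entry
with $\hat\lambda\le4\beta$. The algorithm computes $\hat K$, $X_\kappa$ and
$Y_\kappa$ for all segments. It does not need to know which segments are good.

\begin{lemma}\label{lem:accurate}
If $\kappa$ is good, then $K\le\hat K\le K+2\eta$ on $X_\kappa\times Y_\kappa$.
\end{lemma}
\begin{proof}
For $j=i+1$ this follows from Test 2. Otherwise let $x\in X_\kappa$ and
$y\in Y_\kappa$. There are $x'\in C$ and $y'\in C''$ with
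$\lambda(x,y'),\lambda(x',y)\le5\beta$. By \eqref{eq:flat} and
$\lambda(x',y')\ge0$, we get $\lambda(x,y)\le21\beta$.

Let $v\in G$ attain $K(x,y)$. Then $\sigma(x,v)\le\lambda(x,y)$, so
$\hat\sigma(x,v)\le24\beta$. Since $(x,v)\notin U_{i,j-1}$, its error is at most
$\eta$. The error of $(v,y)$ is at most $\eta'\le\eta$ by Test 2.
\end{proof}

The next lemma says that forcing paths through a suitable gate adds little mass.
Its proof is in Appendix~\ref{app:gate}.

\begin{lemma}\label{lem:gate}
Let $x_1\le x_2$ and $y_1\le y_2$ lie in two layers, let $G=[v_-,v_+]$ lie in a
layer strictly between them, and let $\delta\ge0$. For $v$ in that layer, put
$F_{rt}(v)=d(x_r,v)+d(v,y_t)$. Suppose that
\[
F_{11}(v_+)\le F_{11}(v)+\delta\ \text{ for all }v>v_+,\qquad
F_{22}(v_-)\le F_{22}(v)+\delta\ \text{ for all }v<v_-.
\]
Then $K(x,y)=\min_{v\in G}(d(x,v)+d(v,y))$ satisfies
$\mass_K\le\mass_d+2\delta$ on $\{x_1,x_2\}\times\{y_1,y_2\}$.
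\end{lemma}

\begin{lemma}\label{lem:split}
A shortest $a$--$b$ path $Q_0$ can be cut at grid layers into at most $s$ parts
such that each part has a good segment $\kappa$. The part starts at some
$x\in X_\kappa$, ends at some $y\in Y_\kappa$, and has weight $K(x,y)$.
Consecutive segments share their last and first cell.
\end{lemma}
\begin{proof}
The vertex $z_i$ of $Q_0$ in grid layer $i$ is a candidate. Let $C_i$ be its cell.
Starting at $i=0$, let $j>i$ be the first index for which $C_i\times C_j$ meets
$U_{ij}$, or $j=g$ if there is none. Take $\kappa=(C_i,C_{j-1},C_j)$ and continue
from $j$. The gate, if there is one, contains $z_{j-1}$. So
$K(z_i,z_j)=d(z_i,z_j)$ and $\lambda(z_i,z_j)=0$, which gives $z_i\in X_\kappa$ and
$z_j\in Y_\kappa$.

By the choice of $j$, only the mass condition remains. If $j=g$, there is one
column and the mass is zero. Otherwise $j>i+1$ by Test 2, and
$\mass_d(C_i\times C_j)\le3\beta$ by Lemma~\ref{lem:cells}. It suffices to verify
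the hypothesis of Lemma~\ref{lem:gate} with $\delta=4\beta$, where
$C_i=[x_1,x_2]$ and $C_j=[y_1,y_2]$.

The endpoint $v_+$ of the gate is a candidate, so it lies on an $a$--$b$ path $Q$
of excess at most $4\beta$. The path $Q_0\vee Q$ also has excess at most $4\beta$.
It passes through $v_+$, through some $x^*\ge x_1$ in grid layer $i$, and through
some $y^*\ge y_1$ in grid layer $j$. Thus $v_+$ minimizes
$F^*(v)=d(x^*,v)+d(v,y^*)$ to within $4\beta$. The Monge inequality shows that
$F_{11}-F^*$ is nondecreasing. For $v>v_+$ we obtain
\[
F_{11}(v_+)-F_{11}(v)\le F^*(v_+)-F^*(v)\le4\beta.
\]
The condition at $v_-$ follows symmetrically, using $\wedge$.
\end{proof}

\subsection{Portals}

\begin{lemma}\label{lem:portals}
An elementary computation finds sets $Z_i\subseteq V_i$, each of size at most
$\rho$, such that some $a$--$b$ path $Q_1$ of excess at most $16\beta/s^2$ passes
through every $Z_i$.
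\end{lemma}
\begin{proof}
Consider segments $\kappa,\kappa'$ such that the last cell of $\kappa$ is the first
cell of $\kappa'$ and $Y_\kappa\cap X_{\kappa'}\ne\emptyset$. Write $K,K'$ for
their matrices. Let $x_1\le x_2$ be the extremes of $X_\kappa$ and $y_1\le y_2$
those of $Y_{\kappa'}$. The \emph{signature} of $z\in Y_\kappa\cap X_{\kappa'}$ is
\[
\left(\left\lfloor\frac{\hat K(x_1,z)-\hat K(x_2,z)}{\eta}\right\rfloor,\
\left\lfloor\frac{\hat K'(z,y_1)-\hat K'(z,y_2)}{\eta}\right\rfloor\right).
\]
If more than $s^7$ signatures occur, ignore $\kappa,\kappa'$. Otherwise, for each
signature choose a vertex that minimizes $\hat K(x_1,z)+\hat K'(z,y_1)$, and call
it a \emph{portal}. The vertices $a$ and $b$ are portals too. There are at most
$s^{66}$ segments, and hence at most $s^{140}$ portals.

For every segment $\kappa$ and all portals $x\in X_\kappa$ and $y\in Y_\kappa$,
take the known path of weight $\hat K(x,y)$. If it visits grid layer $i$ at a
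vertex of $V_i$, put that vertex in $Z_i$. Then $|Z_i|\le s^{346}\le\rho$.

Suppose that $\kappa$ and $\kappa'$ are good. By Lemma~\ref{lem:accurate} and the
mass bound, each numerator in the signature ranges over an interval of length at
most $11\beta+4\eta$. So at most $(12s^3)^2\le s^7$ signatures occur, and
$\kappa,\kappa'$ are not ignored. Let $z^*$ be the portal chosen for the signature
of $z$. By Lemma~\ref{lem:accurate} again,
\[
\mass_K(X_\kappa\times\{z,z^*\})\le5\eta,\qquad
\mass_{K'}(\{z,z^*\}\times Y_{\kappa'})\le5\eta,
\]
and $K(x_1,z^*)+K'(z^*,y_1)\le K(x_1,z)+K'(z,y_1)+4\eta$. With \eqref{eq:flat},
this gives
\begin{equation}\label{eq:swap}
K(x,z^*)+K'(z^*,y)\le K(x,z)+K'(z,y)+14\eta
\qquad\text{for all }x\in X_\kappa,\ y\in Y_{\kappa'}.
\end{equation}

Take the parts from Lemma~\ref{lem:split}, and replace their junctions by portals
one at a time. Each junction stays in its set $Y_\kappa\cap X_{\kappa'}$, so
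\eqref{eq:swap} applies at every replacement. At the end, the values $K$ sum to at
most $d(a,b)+14s\eta$. The values $\hat K$ therefore sum to at most
$d(a,b)+16s\eta$. Let $Q_1$ be the concatenation of the corresponding known paths.
Its excess is at most $16\beta/s^2\le\beta$, so its vertices in grid layers are
candidates by \eqref{eq:cand}. They were therefore put in the sets $Z_i$.
\end{proof}

\subsection{Reduction to a small network}

The stored distances between $Z_{i-1}$ and $Z_i$ are only approximately Monge, and
they may be large. We repair both defects.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\rk(x)$ be the rank of $x$ in its set $Z_i$. On $Z_{i-1}\times Z_i$ define
\[
R(x,y)=\left\lceil\frac{D(a,x)+D(x,y)-D(a,y)+\beta}{\eta'}\right\rceil
+2\bigl(\rk(x)-\rk(y)\bigr)^2 .
\]
This is nonnegative, since $D(a,y)\le d(a,y)+\beta\le D(a,x)+D(x,y)+\beta$. By
Test 2, the first term exceeds the Monge matrix
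$(D(a,x)+d(x,y)-D(a,y)+\beta)/\eta'$ by an amount in $[0,2)$. It therefore
contributes more than $-4$ to the mass of each adjacent $2\times2$ submatrix. The
second term contributes exactly $4$. Hence $R$ is Monge.

For $Q=(z_0,\dots,z_g)\in Z_0\times\dots\times Z_g$, write $R(Q)$ and $d(Q)$ for
the sums of $R$ and of $d$ over consecutive vertices. The terms $D(a,\cdot)$
telescope, so
\begin{equation}\label{eq:R}
\eta'R(Q)=d(Q)-D(a,b)+g\beta+\varepsilon(Q),\qquad
0\le\varepsilon(Q)\le s\eta'(2+2\rho^2)\le4\beta/s^2 .
\end{equation}
For the grid vertices of $Q_1$ this gives $R(Q_1)<2s\beta/\eta'$. Put
$H=2s\beta/\eta'=2s^4\rho^2$, and define
\[
R'(x,y)=\min_{x'\in Z_{i-1},\,y'\in Z_i}
\Bigl(H|\rk(x)-\rk(x')|+R(x',y')+H|\rk(y')-\rk(y)|\Bigr).
\]
This is a product of three Monge matrices, and $\min(R,H)\le R'\le R$. Each matrix
$R$ has an entry below $H$, namely the one on $Q_1$. Thus
$R'\le H(2\rho+1)\le s^{1055}$. The small network has layers $Z_0,\dots,Z_g$ and
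weights $R'$.

Let $Q$ be a shortest path in it. Since $R'(Q)\le R(Q_1)<H$, we have $R'=R$ on
every edge of $Q$, and so $R(Q)\le R(Q_1)$. By \eqref{eq:R},
$d(Q)\le d(a,b)+20\beta/s^2$. Concatenate the stored paths between the consecutive
vertices of $Q$. By Test 2, the result has excess at most
$20\beta/s^2+s\eta'\le21\beta/s^2\le\beta/s$.
\end{proof}

\section{Monge Shortest Path}\label{sec:phases}

The algorithm is \textsf{MongePath}. Every pair repeatedly tries to apply
Lemma~\ref{lem:step}.

\begin{algorithm}[h!]
\KwData{a Monge network of size at most $N$, and $s$ satisfying \eqref{eq:s}.}
\KwResult{a shortest path for every pair of the window $[0,k]$.}
Initialize the table $\Pi,D,\err$\;
\For{$O(\log_s N)$ phases}{
  \For{every pair $q$ of positive level \textbf{in parallel}, reading the old table}{
    \If{$q$ passes Tests 1--3}{
      Build the small network of Lemma~\ref{lem:step} and solve it\;
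      Store the resulting path in $\Pi(q)$ and its weight in $D(q)$\;
      $\err(q)\gets\err(q)/s$\;
    }
  }
}
\caption{\textsf{MongePath}}
\end{algorithm}

\subsection{The number of phases}

Lemma~\ref{lem:step} shows that the stored errors remain valid. To bound the number
of phases, we first show that separated pairs have separated local pairs. This
lemma does not assume that any test passes.

\begin{lemma}\label{lem:transfer}
Let $q,q'$ be $17B$-separated pairs of one window, with $E(q),E(q')\le B$. On any
subwindow, every local pair of $q$ is $B$-separated from every local pair of $q'$.
\end{lemma}
\begin{proof}
Say $q=(a,b)$ and $q'=(a',b')$, with $a<a'$ and $b<b'$. Let the subwindow lie
between grid layers $i<j$. For $q$, the vertices $\max V_i$ and $\max V_j$ are
candidates, so each lies on an $a$--$b$ path of excess at most $4B$. Let $Q$ be the
maximum of these two paths. Similarly, let $Q'$ be the minimum of such paths
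through $\min V_i$ and $\min V_j$ for $q'$. Both have excess at most $8B$.

Let $e=(x,y)$ and $e'=(x',y')$ be their vertices in grid layers $i$ and $j$. All
local pairs $c$ of $q$ and $c'$ of $q'$ on this subwindow satisfy $c\le e$ and
$e'\le c'$ coordinatewise. Replace the middle parts of $Q$ and $Q'$ by shortest
paths from $x$ to $y'$ and from $x'$ to $y$. This shows that
$\mu(q,q')\le16B+\mu(e,e')$, and hence $\mu(e,e')>B$.

If $x\ge x'$, then $i>0$, and the Monge inequality gives
$d(a,x')+d(a',x)\le d(a,x)+d(a',x')$. It follows that
$d(a,b')+d(a',b)\le w(Q)+w(Q')$, so $\mu(q,q')\le16B$, a contradiction. Thus
$x<x'$, and $\mu(e,e')>0$ forces $y<y'$. The rectangle spanned by $c,c'$ contains
the one spanned by $e,e'$, and so $\mu(c,c')>B$.
\end{proof}

Let $\mathcal U_t(I,p)$ be the set of pairs of window $I$ whose error exceeds $B_p$
after $t$ phases. Put $\gamma=6\cdot703$.

\begin{lemma}\label{lem:count}
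For every window $I$ of level $\ell$ and all $p,t\ge0$,
\[
\wid_{B_p}\bigl(\mathcal U_t(I,p)\bigr)\le N\,s^{6p+\gamma\ell-t}.
\]
\end{lemma}
\begin{proof}
We use induction on $t$, for all $I$ and $p$ together. For $t=0$ the width is at
most $N$. For $\ell=0$ or $p=0$ the set is empty. So let $\ell,p\ge1$ and
$\Phi=Ns^{6p+\gamma\ell-t}$. We must show that $\mathcal U_{t+1}(I,p)$ has width at
most $\Phi/s$. Local pairs and tests below refer to the table after $t$ phases.

Fix a subwindow $J$ and integers $r<p$, $p'\ge r$ and $h\ge1$. Let $\mathcal A$ be
a set of pairs $q$ of $I$ such that $E(q)\le B_r$ and $q$ has $h$ pairwise
$B_{p'}$-separated local pairs in $\mathcal U_t(J,p')$. Take a $17B_r$-separated
subset of $\mathcal A$. By Lemma~\ref{lem:transfer}, the chosen local pairs of all
its members are pairwise $B_{p'}$-separated. Together with
Observation~\ref{obs:width}(2), this gives
\begin{equation}\label{eq:charge}
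\wid_{B_p}(\mathcal A)\le17s^{p-r}\,\wid_{17B_r}(\mathcal A)
\le\frac{17s^{p-r}}{h}\,\wid_{B_{p'}}\bigl(\mathcal U_t(J,p')\bigr).
\end{equation}

Let $q\in\mathcal U_{t+1}(I,p)$. Errors never increase, so after $t$ phases
$E(q)\ge\err(q)\ge B_{p-1}$. If $E(q)=B_{p-1}$, then $\beta=B_{p-1}$ and Test 1
passes. Since the error of $q$ did not drop to $B_p$, another test fails. Hence one
of three cases holds. We bound the width of each by \eqref{eq:charge}, the
induction hypothesis and subadditivity.

\begin{enumerate}
\item \emph{$E(q)=B_r$ for some $r\le p-2$.} On one of the at most $s^2$
subwindows $J$, the pair $q$ has a local pair in $\mathcal U_t(J,r+1)$. These pairs
$q$ have total width at most
\[
\sum_{r\le p-2}s^2\cdot17s^{p-r}\cdot s^{6(r+1-p)}\,\Phi\le34s^{-2}\Phi.
\]
\item \emph{$E(q)=\beta=B_{p-1}$ and Test 2 fails.} On one of the at most $s$
pieces $J$, the pair $q$ has a local pair in $\mathcal U_t(J,p+702)$. Pieces have
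level $\ell-1$, so the total width is at most
\[
s\cdot17s\cdot s^{6\cdot702-\gamma}\,\Phi=17s^{-4}\Phi.
\]
\item \emph{$E(q)=\beta=B_{p-1}$ and Test 3 fails.} By Lemma~\ref{lem:color}, some
$U_{ij}$ contains $s^{17}$ pairwise $\beta$-separated pairs. They lie in
$\mathcal U_t(J,p+2)$ for the corresponding subwindow $J$. The total width is at
most
\[
s^2\cdot17s\cdot s^{-17}\cdot s^{12}\,\Phi=17s^{-2}\Phi.
\]
\end{enumerate}
The sum is at most $68s^{-2}\Phi\le\Phi/s$.
\end{proof}

\begin{lemma}\label{lem:self}
For $s$ satisfying \eqref{eq:s}, Problem~\ref{prob:monge} of size at most $N$ can
be solved in $O(\log_sN)$ phases. Each phase consists of elementary computations
and one parallel batch of $\poly(N)$ calls on Monge networks of size at most
$s^{1055}$.
\end{lemma}
\begin{proof}
The window $[0,k]$ has level $\ell=O(\log_sN)$, and $B_p<1$ for some
$p=O(\log_sN)$. For $t>\log_sN+6p+\gamma\ell$, Lemma~\ref{lem:count} makes
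$\mathcal U_t([0,k],p)$ empty. The weights are integers, so the stored paths are
then shortest.

The table has $\poly(N)$ entries. All error thresholds are powers of two between
$N^{-O(1)}$ and $N^3$, so all numbers have $O(\log N)$ bits. A cell is named by its
layer and its least vertex. Hence pairs, colors, cells, segments and signatures can
all be enumerated by $O(\log N)$-bit indices, and each phase is elementary apart
from its calls. In a circuit, the call of a pair that fails a test is made on
arbitrary data and its output is ignored.
\end{proof}

\subsection{Circuits of almost logarithmic depth}

\begin{theorem}\label{thm:main}
A shortest path in a Monge network whose length, layer sizes and nonnegative
integer weights are at most $N$ can be computed by uniform circuits of size
$\poly(N)$ and depth $\bound{N}$.
\end{theorem}
\begin{proof}
Let $N=2^{h_0}$ be large, $\Gamma=2^{\lceil\sqrt{\log h_0}\rceil}$ and $c=1055$. We
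build a circuit for each size $2^h$ that arises, and write its depth as
$h\cdot\Delta(h)$.

If $h<\Gamma^3$, use repeated squaring and keep witness paths. This has size
$2^{O(h)}$ and gives $\Delta(h)=O(h)=O(\Gamma^3)$.

Otherwise put $\tau=\lfloor h/(c\Gamma)\rfloor$ and $s=2^\tau$. Since
$\tau\ge h^{2/3}/(2c)$, condition \eqref{eq:s} holds for size $2^h$. By
Lemma~\ref{lem:self}, the depth is
$O(h/\tau)\cdot\bigl(h+c\tau\cdot\Delta(c\tau)\bigr)$. Thus, for an absolute
constant $c'\ge2$,
\[
\Delta(h)\le c'\,\Gamma+c'\,\Delta(c\tau),\qquad c\tau\le h/\Gamma.
\]
The recursion has at most $\sqrt{\log h_0}$ levels. Therefore
$\Delta(h_0)\le(c')^{\sqrt{\log h_0}}\cdot O(\Gamma^3)=2^{O(\sqrt{\log h_0})}$.

The circuit for size $2^h$ has $2^{O(h)}$ gates of its own and $2^{O(h)}$ copies of
the next circuit. The values of $h$ decrease geometrically, so the total size is
$2^{O(h_0)}$. A gate is named by one $O(h)$-bit index per level, which is $O(h_0)$
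bits in all. The wiring can be computed from these indices in space $O(h_0)$.
\end{proof}

\begin{corollary}\label{cor:strings}
Wildcard matching with errors, edit distance, longest common subsequence, longest
increasing subsequence, and grid shortest path with polynomially bounded
nonnegative integer weights have uniform circuits of polynomial size and depth
$\bound{n}$. They are solvable in deterministic space $\bound{n}$.
\end{corollary}
\begin{proof}
Combine Observation~\ref{obs:grid}, Lemma~\ref{lem:grid} and
Theorem~\ref{thm:main}. The space bound follows from Borodin's theorem.
\end{proof}

\subsection{MPC algorithm}

\begin{corollary}\label{cor:mpc}
For every fixed $0<x<1$, the problems of Corollary~\ref{cor:strings} have
deterministic $O(1)$-round MPC algorithms with memory $n^{1-x}$ per machine and
polynomially many machines.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:self} with $s=\Theta(\memory^{\varepsilon})$, where the
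constant $\varepsilon>0$ is small enough for each small network to be solved on one
machine. Since $N=\poly(n)$, there are $O(1)$ phases.

Elementary computations take $O(1)$ rounds by the standard simulation of
circuits~\cite{RVW}. Cut the circuit into $O(1)$ slices of depth at most
$\frac12\log\memory$. Each output of a slice depends on at most $\sqrt\memory$ of
the slice's inputs, so one machine can evaluate it. These inputs are distributed by
broadcast trees of constant height.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABCDR} E.~Allender, D.~A.~Mix Barrington, T.~Chakraborty, S.~Datta, and
S.~Roy. Planar and grid graph reachability problems. \emph{Theory Comput. Syst.},
45(4):675--723, 2009.

\bibitem{AALM} A.~Apostolico, M.~J.~Atallah, L.~L.~Larmore, and S.~McFaddin.
Efficient parallel algorithms for string editing and related problems.
\emph{SIAM J. Comput.}, 19(5), 1990.

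\bibitem{Borodin} A.~Borodin. On relating time and space to size and depth.
\emph{SIAM J. Comput.}, 6(4), 1977.

\bibitem{CT} D.~Chakraborty and R.~Tewari. An $O(n^\epsilon)$ space and polynomial
time algorithm for reachability in directed layered planar graphs.
arXiv:1501.05828, 2015.

\bibitem{CZ} Y.-J.~Chang and D.~W.~Zheng. Fully scalable massively parallel
algorithms for embedded planar graphs. In \emph{SODA}, 2024. arXiv:2304.07441.

\bibitem{CJLZ} K.~Cheng, Z.~Jin, X.~Li, and Y.~Zheng. Space efficient deterministic
approximation of string measures. arXiv:2002.08498, 2020.

\bibitem{CDKMR} P.~Chmel, A.~Dudeja, M.~Kouck\'y, I.~Mertz, and N.~Rajgopal.
Frontier space-time algorithms using only full memory. arXiv:2602.21089, 2026.

\bibitem{Cole} R.~Cole. Parallel merge sort. \emph{SIAM J. Comput.}, 17(4), 1988.

\bibitem{Gabow} H.~N.~Gabow. Scaling algorithms for network problems.
\emph{J. Comput. Syst. Sci.}, 31(2), 1985.

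\bibitem{HSSS} M.~Hajiaghayi, H.~Saleh, S.~Seddighin, and X.~Sun. String matching
with wildcards in the massively parallel computation model. In \emph{SPAA}, 2021.
arXiv:1910.11829.

\bibitem{KSV} H.~Karloff, S.~Suri, and S.~Vassilvitskii. A model of computation for
MapReduce. In \emph{SODA}, 2010.

\bibitem{Koo} J.~Koo. An optimal MPC algorithm for subunit-Monge matrix
multiplication, with applications to LIS. arXiv:2404.13486, 2024.

\bibitem{Lohrey} M.~Lohrey. Compressed subsequence checking is PSPACE-complete.
arXiv:2609.14490, 2026.

\bibitem{MM} E.~W.~Myers and W.~Miller. Approximate matching of regular
expressions. \emph{Bull. Math. Biol.}, 51(1), 1989.

\bibitem{RVW} T.~Roughgarden, S.~Vassilvitskii, and J.~R.~Wang. Shuffles and
circuits (on lower bounds for modern parallel computation). \emph{J. ACM}, 65(6),
2018.

\bibitem{Russo} L.~M.~S.~Russo. Monge properties of sequence alignment.
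\emph{Theoret. Comput. Sci.}, 423, 2012.

\bibitem{Savitch} W.~J.~Savitch. Relationships between nondeterministic and
deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 4(2), 1970.

\bibitem{Thorup} M.~Thorup. Compact oracles for reachability and approximate
distances in planar digraphs. \emph{J. ACM}, 51(6), 2004.

\bibitem{Tiskin} A.~Tiskin. Fast distance multiplication of unit-Monge matrices.
\emph{Algorithmica}, 71(4), 2015.

\bibitem{Vollmer} H.~Vollmer. \emph{Introduction to Circuit Complexity}. Springer,
1999.

\end{thebibliography}

\appendix

\section{Restricting paths to a gate}\label{app:gate}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Let $v$ and $v'$ minimize $F_{12}$ and $F_{21}$ over the whole middle layer. Assume
first that $v\le v'$. The function $\varphi(u)=d(u,y_1)-d(u,y_2)$ is nondecreasing,
and
\[
F_{12}=F_{11}-\varphi,\qquad F_{21}=F_{22}+\varphi.
\]
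So the mass of $d$ on $\{x_1,x_2\}\times\{y_1,y_2\}$ is
$\theta_1+\theta_2+\theta_3$, where
\[
\theta_1=F_{11}(v)-\min F_{11},\qquad
\theta_2=F_{22}(v')-\min F_{22},\qquad
\theta_3=\varphi(v')-\varphi(v)
\]
are all nonnegative. Let $u_1$ and $u_2$ minimize $F_{11}$ and $F_{22}$ over $G$,
and put
\[
u=\max\{u_1,\min(v,v_+)\},\qquad u'=\min\{u_2,\max(v',v_-)\}.
\]
Both lie in $G$. Either $u=u_1$, or $u=v$, or $u=v_+<v$. In each case
$F_{11}(u)\le F_{11}(u_1)+\theta_1+\delta$, using the hypothesis in the last case.
Likewise $F_{22}(u')\le F_{22}(u_2)+\theta_2+\delta$.

If $v>v_+$, then $u=v_+\ge u'$. If $v'<v_-$, then $u'=v_-\le u$. Otherwise $u\ge v$
and $u'\le v'$. In each case $\varphi(u')-\varphi(u)\le\theta_3$. Therefore
\begin{align*}
K(x_1,y_2)+K(x_2,y_1)&\le F_{11}(u)+F_{22}(u')+\varphi(u')-\varphi(u)\\
&\le K(x_1,y_1)+K(x_2,y_2)+\theta_1+\theta_2+\theta_3+2\delta,
\end{align*}
as required.

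If $v>v'$, use the nondecreasing function $\psi(u)=d(x_1,u)-d(x_2,u)$ instead. It
satisfies $F_{21}=F_{11}-\psi$ and $F_{12}=F_{22}+\psi$, so the same argument
applies with $v$ and $v'$ exchanged.
\end{proof}

\end{document}
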